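# The Trade-off between Computation and Accuracy in Dimension Reduction for Conditional Densities, with an Application to Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the relevant covariates of a high-dimensional conditional density can be found with a given amount of computation. The density is an $\alpha$-smooth function of $s$ out of $p$ covariates, with arbitrary interactions and no condition on signal strength. The covariates follow a known $K$-factor model whose errors are ordinary smooth of order $\beta$. With about $p^k$ statistics, where $\max(1,s-K)\le k\le s$, the best worst-case squared error is
$$n^{-4\alpha/\{4\alpha+d+4\beta(s-k)\}}$$
up to logarithmic factors. Here $d=s+1$ for a continuous response and $d=s$ for a discrete one. Each power of $p$ saved therefore costs exactly one deconvolution. Screening conditional on the estimated factors attains this rate, and the lower bound covers all adaptive procedures that query U-statistics of bounded order. We deduce the computational cost of rate-optimal conditional density estimation and a budget-dependent smoothness threshold for root-$n$ inference on average treatment effects.

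*JEL classification:* C14, C21, C38, C55

## 1 Introduction

Conditional densities, and propensity scores in particular, are inputs to many econometric procedures. When only $s$ of $p$ covariates matter, they can be estimated nonparametrically even if $p$ far exceeds the sample size $n$. The obstacle is computational, since there are about $p^s$ candidate subsets. Practitioners instead screen covariates one at a time, at a cost linear in $p$.

Mei, Ouyang and Yang (2025) develop this strategy for conditional densities. They screen each covariate given pre-selected variables $\boldsymbol W$, refine the selection by the cross-validation of Hall, Racine and Li (2004), and use the result in a doubly robust estimator of the average treatment effect (ATE). As is usual, their guarantees assume that every relevant covariate is detectable on its own given $\boldsymbol W$. This restricts the unknown density, and pure interactions can violate it. What does fast screening lose relative to exhaustive search when that assumption is dropped?

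Two features of their paper suggest where to look. They note that $\boldsymbol W$ may contain principal components, and their most dependent simulation designs have a common factor. We study $K$-factor designs and find the whole curve between one-at-a-time screening and exhaustive search. With about $p^k$ statistics, the best worst-case squared error from dimension reduction is $n^{-a_k}$ up to powers of $\log p$, where
$$
a_k=\frac{4\alpha}{4\alpha+d+4\beta(s-k)},\qquad \max(1,s-K)\le k\le s. \tag{1.1}
$$
For errors such as the Laplace, uniform consistency is impossible when $k<s-K$.

The factors act as instruments for the covariates that a statistic leaves out. Given the factors and $k$ relevant covariates, the density of the response is the full conditional density blurred in the other $s-k$ coordinates. To exploit this we need not guess which covariates were left out. We need only guess their loadings, and the size of that search does not grow with $p$. Each blurred coordinate attenuates a feature of width $\eta$ by $\eta^\beta$, and our lower bound shows that this loss cannot be avoided.

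There are three consequences. If $K\ge s-1$, one-at-a-time screening given the factors needs no assumption on marginal signals. The oracle rate for the conditional density is attainable, up to logarithms, exactly when $s-k\le d/(4\beta)$. Root-$n$ estimation of the ATE requires $\alpha\ge s/4+\beta(s-k)$.

Sure independence screening is due to Fan and Lv (2008), and its conditional form to Barut, Fan and Verhasselt (2016). Fan, Wang and Zhao (2024) test nonparametrically whether a covariate contributes given estimated factors. Our Proposition 2.1 shows when such conditional contributions account for all joint relevance. Comminges and Dalalyan (2012) and Yang and Tokdar (2015) give statistical limits for sparse nonparametric regression without computational constraints. The form of (1.1) is familiar from testing in direct and convolution models (Ingster and Suslina, 2003; Butucea, 2007). Here the covariates are observed without error, and the ill-posedness comes entirely from the budget.

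On the computational side, the closest work is Joshi, Misiakiewicz and Srebro (2024), who characterize the query cost of support recovery for a fixed link and independent covariates. The idea that shifting the covariate distribution exposes interactions appears in Kalai, Samorodnitsky and Teng (2009), Arpe and Mossel (2010), and Cornacchia, Mikulincer and Mossel (2025). Those papers concern Boolean or single-index functions. We are not aware of earlier matching rates over a smoothness class at each computational exponent.

Section 2 presents the procedure and the trade-off, Section 3 treats the ATE, and Section 4 concludes. Appendix A contains the main proofs and Appendix B the technical lemmas.

**Notation.** The positive constants $c,C$ may change from line to line. They depend on the fixed quantities in the assumptions, but not on $n$, $p$ or the unknown density. We write $X_T=(X_j)_{j\in T}$, $|\cdot|$ for the Euclidean norm or cardinality, and $H^t$ for the $L^2$ Sobolev space on $\mathbb R$.

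## 2 Dimension Reduction under a Computational Budget

### 2.1 Model and Assumptions

We observe $n$ i.i.d. copies of $(X,Y)$. The response takes values in $\mathcal Y$, which is either $[0,1]$ or a fixed finite set with at least two points. We write $dy$ for the uniform probability measure on $\mathcal Y$. Fix integers $s,K\ge1$ and reals $\alpha,\beta>0$. Put $d=s+1$ for a continuous response and $d=s$ otherwise. The covariates satisfy
$$
X_j=\lambda_j'F+U_j,\qquad j=1,\dots,p,
$$
where $F\in\mathbb R^K,U_1,\dots,U_p$ are independent. Since $F$ is unobserved, we lose nothing by taking $Y$ independent of $F$ given $X$.

Let $\Lambda_I$ have rows $\lambda_j'$, $j\in I$, and let $\Lambda$ be the full loading matrix. Fix $c_0>0$. Call a set $S$ *regular* if $\Lambda_I\Lambda_I'$ has smallest eigenvalue at least $c_0$ for every nonempty $I\subset S$ with $|I|\le K$.

**Assumption 1.** The law of $(F,X)$ is known, and the following hold uniformly in $j$ and $p$.

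1. $n^b\le p\le\exp(n^{1/b})$ for a sufficiently large constant $b$.
2. $|\lambda_j|\le C$, the eigenvalues of $\Lambda'\Lambda/p$ are at least $c$, and at least half of the sets of size $s$ are regular.
3. $F$ has a density $\pi(t)\le C(1+|t|)^{-K-1}$. Each $U_j$ has mean zero, variance at most $C$ and density $q_j$. On bounded sets, $1/\pi$ and $1/q_j$ are bounded and Hölder continuous.
4. The characteristic function $\varphi_j$ of $U_j$ satisfies $|\varphi_j(t)|\ge c(1+|t|)^{-\beta}$ and $|\varphi_j(t)|+|\varphi_j'(t)|\le C(1+|t|)^{-\beta}$. Either $\beta>1$ or $K\ge s$.

**Assumption 2.** The conditional density is $f(y|x)=h(y,x_S)$, where:

1. $S$ is regular and $|S|\le s$.
2. $h$ has Hölder norm of order $\alpha$ at most $L$ in its continuous arguments, for a fixed $L\ge2$.
3. $h$ has *flat tails*: it is unchanged when each $x_j$ is truncated to $[-1,1]$.

Knowledge of the covariate law is the model-X setting of Candès et al. (2018). It strengthens our lower bounds and is a real restriction on our upper bounds. If the loadings are drawn from a bounded density on a bounded set, the expected fraction of irregular sets tends to zero with $c_0$. Assumption 1(4) is ordinary smoothness as in Fan (1991). Examples are Laplace errors, with $\beta=2$, and symmetrized gamma errors, with $\varphi_j(t)=(1+t^2)^{-\beta/2}$ and $\beta\ne1$. Flat tails take the place of the usual compact support condition.

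Let $\mathcal F$ be the class defined by Assumption 2. The loss from keeping only the covariates in $T$ is
$$
\ell(T)=\mathbb E\int\{f(y|X)-f(y|X_T)\}^2dy .
$$
Let $J=[-2,2]$, and let $M_j$ average a function uniformly over $x_j\in J$. The *joint signal* of $j\in S$ is
$$\delta_j=\|(1-M_j)h\|_{L^2(\mathcal Y\times J^S)},$$
and $\delta_j=0$ for $j\notin S$. It vanishes exactly when $f$ does not depend on $x_j$.

### 2.2 A Dependence Measure Given the Factors

Fix an integer $k$ with $\max(1,s-K)\le k\le s$. Let $\kappa$ be a smooth kernel supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. For dyadic $\eta\le1$, put $\kappa_\eta=\eta^{-1}\kappa(\cdot/\eta)$.

Let $\Pi_\eta(y,y')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree $\lceil\alpha\rceil$ on intervals of length $\eta$. For finite $\mathcal Y$, use the identity operator instead. Let $\mathcal A$ be the set of $K\times K$ matrices with singular values in $[1/C_0,C_0]$. We take $C_0$ so large that every $\Lambda_I$ with $I$ regular and $|I|\le K$ can be completed to a member of $\mathcal A$ by adding rows.

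For a set $B\ni j$ with $|B|\le k$ and a matrix $A\in\mathcal A$, define the random function
$$
\Delta(y,x_B,v)=\frac{\Pi_\eta(y,Y)\,(1-M_j)\big[\prod_{l\in B}\kappa_\eta(x_l-X_l)\big]\prod_{l=1}^K\kappa_{\eta_l}\big(v_l-(AF)_l\big)}{\pi(F)\prod_{l\in B}q_l(X_l-\lambda_l'F)}, \tag{2.1}
$$
where $\eta_l=\eta$ for $l\le s-k$ and $\eta_l=1$ otherwise. We regard $\Delta$ as an element of $L^2(\mathcal Y\times J^B\times[-R,R]^K)$, with $R$ the constant in Lemma B.2. Our measure is
$$
\rho_j(B,A,\eta)=\|\mathbb E\Delta\|^2=\mathbb E\langle\Delta_1,\Delta_2\rangle,
$$
where $\Delta_1,\Delta_2$ are independent copies.

**Proposition 2.1.** *Suppose Assumptions 1 and 2 hold.*

1. *If $j\notin S$, then $\rho_j(B,A,\eta)=0$ for all $(B,A,\eta)$.*
2. *If $j\in S$, there are $B$ and $A$ such that, for every $\eta$,*
$$
\delta_j^2\le C\eta^{2\alpha}+C\eta^{-2\beta(s-k)}\rho_j(B,A,\eta). \tag{2.2}
$$
3. *If $K\ge s-1$, then $\delta_j=0$ if and only if $X_j\perp Y\mid F$.*

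Part 3 is a completeness property, in the sense used for instrumental variables (Newey and Powell, 2003). It applies to any measure that characterizes conditional independence, including that of Mei, Ouyang and Yang with $\boldsymbol W=F$. Part 2 quantifies it.

### 2.3 The Screening Procedure and Its Error Bound

1. **Recover the factors.** Replace $F_i$ in (2.1) by $\hat F_i=(\Lambda'\Lambda)^{-1}\Lambda'X_i$, where $i$ indexes observations.
2. **Estimate.** Split the sample into $\lceil8(s+2)\log p\rceil$ blocks of equal size $n_0$. Average $\langle\Delta_i,\Delta_{i'}\rangle$ over pairs $i\ne i'$ in each block, and let $\hat\rho_j(B,A,\eta)$ be the median over blocks. Do this for all $(j,B)$, all dyadic $\eta\in[n^{-2},1]$, and all $A$ in an $n^{-d-3}$-net of $\mathcal A$.
3. **Screen.** Let $\hat T$ contain the $s$ covariates with the largest scores $\max_{B,A,\eta}\eta^{d/2}\hat\rho_j(B,A,\eta)$.

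Count each evaluation of a known density or a one-dimensional kernel integral as one operation. The cost is then at most $n^Cp^k$, with $C$ independent of $b$. No threshold is needed, and $\alpha$ enters only through the orders of $\kappa$ and $\Pi_\eta$.

**Theorem 2.2.** *Suppose Assumption 1 holds and $\max(1,s-K)\le k\le s$. For every $f\in\mathcal F$, with probability at least $1-C/n$,*
$$
\ell(\hat T)+\max_{j\notin\hat T}\delta_j^2\le C\left(\frac{\log p}{n}\right)^{a_k}.
$$

In particular, the procedure retains every covariate whose squared joint signal exceeds this bound, whatever its marginal association with the response.

### 2.4 The Optimal Trade-off

To state a lower bound we need a model of computation. Fix $r\ge2$. A *query* is a bounded symmetric function $\xi$ of $r$ observations of $(F,X,Y)$. It may involve all $p$ covariates and the true factors. An *admissible answer* is any number within $\sigma(\xi)$ of $\mathbb E\xi$, where $\sigma(\xi)$ is the standard deviation of the U-statistic with kernel $\xi$ in a sample of size $n$.

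A *query procedure with budget $\gamma$* asks at most $p^\gamma$ queries. It may randomize, choose queries adaptively, and process the answers without limit. This combines the statistical queries of Kearns (1998) and their multi-observation form (Feldman and Ghazi, 2017) with a tolerance of one standard error. For procedures that output a set of at most $s$ covariates, define
$$
\mathcal R(\gamma)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F}\ \sup_{\text{admissible answers}}\mathbb E\,\ell(\hat T).
$$

**Theorem 2.3.** *Fix a non-integer $\gamma>1$ and put $k=\min(s,\lfloor\gamma\rfloor)$. Suppose Assumption 1 holds, with $b$ large enough given $\gamma$ and $r$. Then for all large $n$:*

1. *If $k\ge s-K$, then*
$$
c\,(n\log p)^{-a_k}\le\mathcal R(\gamma)\le C\,n^{-a_k}.
$$
2. *If $k<s-K$ and each $1/\varphi_j$ is a polynomial, as for Laplace errors, then $\mathcal R(\gamma)\ge c$. For general errors the same holds if Assumption 2(3) is dropped from the definition of $\mathcal F$.*

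The optimal exponent is thus a step function of the budget. As an example, take a propensity score with $s=3$, $\alpha=2$ and Laplace errors.

| Number of statistics | Squared error, $K=1$ | Squared error, $K\ge2$ |
|---|---|---|
| about $p$ | does not vanish | $n^{-8/27}$ |
| about $p^2$ | $n^{-8/19}$ | $n^{-8/19}$ |
| about $p^3$ | $n^{-8/11}$ | $n^{-8/11}$ |

**Remark 2.1.** Of the bounds on $\varphi_j$, the lower bound in part 1 uses only the upper one. Gaussian errors with variances bounded away from zero satisfy it for every $\beta$. For them, no budget $\gamma<s$ gives any polynomial rate.

**Remark 2.2.** The lower bounds are unconditional within the query model. They do not bound the running time of arbitrary algorithms. Fast matrix multiplication, for example, can evaluate many statistics at once (Valiant, 2015).

### 2.5 Post-Selection Estimation

Partition each coordinate in $\hat T$ into the two tails outside $[-1,1]$ and intervals of length $\eta\asymp(\log n/n)^{1/(2\alpha+d)}$. Partition $\mathcal Y$ into intervals of the same length, or into points if it is finite.

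Let $\mathcal U_{\hat T}$ contain the functions that, on each product cell, are polynomials of degree $\lceil\alpha\rceil$ in the truncated coordinates rescaled to that cell. Their coefficients are restricted to $n^{-1}\mathbb Z\cap[-C,C]$, for a large $C$. Define
$$
\hat f=\arg\min_{u\in\mathcal U_{\hat T}}\frac1n\sum_{i=1}^n\left\{\int u(y,X_i)^2dy-2u(Y_i,X_i)\right\}.
$$
The criterion is additive over cells, so this step costs $n^C$ operations.

**Corollary 2.4.** *Under the conditions of Theorem 2.2, with probability at least $1-C/n$,*
$$
\iint(\hat f-f)^2\,dy\,dP_X\le C\left(\frac{\log p}{n}\right)^{a_k}+C\left(\frac{\log n}{n}\right)^{2\alpha/(2\alpha+d)}.
$$
*The lower bounds of Theorem 2.3 also hold for the expected integrated squared error of any density estimate produced by a query procedure.*

Up to its logarithm, the second term is the usual rate when $S$ is known. In the range of (1.1), the first term matches it, up to logarithms, if and only if $s-k\le d/(4\beta)$. In particular, if $K\ge s$ and $\beta\le1/4$, a cost linear in $p$ suffices for every $s$.

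## 3 Estimating Average Treatment Effects

Let $D$ be a binary treatment and $Y$ a binary outcome, and assume ignorability given $X$. Write $m(x)=\Pr(D=1|X=x)$ and $\mu_t(x)=\mathbb E[Y|D=t,X=x]$. The ATE is $\psi=\mathbb E[\mu_1(X)-\mu_0(X)]$, and its efficient score is
$$
\psi_i=\mu_1(X_i)-\mu_0(X_i)+\frac{D_i\{Y_i-\mu_1(X_i)\}}{m(X_i)}-\frac{(1-D_i)\{Y_i-\mu_0(X_i)\}}{1-m(X_i)} .
$$

**Assumption 3.** The conditional density of the four-valued response $(D,Y)$ lies in $\mathcal F$, and $\epsilon\le m\le1-\epsilon$ for a fixed $\epsilon\in(0,1/4]$.

Compute $\hat f$ on one half of the sample. Form the implied estimates $\hat m$ and $\hat\mu_t$, truncated to $[\epsilon,1-\epsilon]$ and $[0,1]$, and average the estimated scores over the other half. Exchange the halves and average again to obtain $\hat\psi$, as in Chernozhukov et al. (2018).

**Theorem 3.1.** *Suppose Assumption 1 holds, and consider the class of laws satisfying Assumption 3.*

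1. *If $\max(1,s-K)\le k\le s$ and $\alpha>\max\{s/2,\ s/4+\beta(s-k)\}$, then, uniformly over the class,*
$$
\sqrt n(\hat\psi-\psi)=n^{-1/2}\sum_{i=1}^n(\psi_i-\psi)+o_P(1).
$$
2. *Under the conditions of Theorem 2.3(1), every query procedure has worst-case mean absolute error at least $c(n\log p)^{-a_k}$. This is polynomially larger than $n^{-1/2}$ if $\alpha<s/4+\beta(s-k)$. Under the conditions of Theorem 2.3(2), the error is at least $c$.*

Part 1 gives efficient inference without requiring correct selection. The two parts identify the same threshold whenever $\beta(s-k)\ge s/4$. This includes one-at-a-time screening with $s\ge2$ and $\beta\ge1/2$.

At $k=s$, part 2 recovers the threshold $s/4$ of Robins et al. (2009). Each power of $p$ saved raises the necessary smoothness by $\beta$ derivatives.

## 4 Conclusion

In factor designs, the accuracy of model-free dimension reduction is governed by an inverse problem whose degree is set by the computational budget. The number of factors determines how many covariates can be left out of the search. The smoothness of the idiosyncratic errors determines the price of leaving out each one.

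Three questions remain open. The first is whether the same exponents hold when the covariate law must be learned from the $n$ observations. The second is the exact power of $\log p$. The third is the ATE upper bound in the range $s/4+\beta(s-k)<\alpha\le s/2$, which our first-order estimator does not cover.

## Appendix A: Main Proofs

Let $Q_l$ be the operator that replaces $x_l$ by $x_l+U_l$ and takes the expectation. Let $V_l$ be convolution with $\kappa_\eta$ in $x_l$. Write $Q_I$ and $V_I$ for their products over $l\in I$. Let $P_0$ be the law under which $Y$ is uniform and independent of $(F,X)$, with expectation $\mathbb E_0$ and $L^2$ norm $\|\cdot\|_0$.

**Proof of Proposition 2.1.** Put $I=S\setminus B$. The density of $Y$ given $X_B=x_B$ and $F=t$ is $(Q_Ih)(y,x_{B\cap S},\Lambda_It)$. The denominator of (2.1) is the density of $(X_B,F)$, so $\mathbb E\Delta$ is obtained by smoothing this conditional density and applying $1-M_j$. If $j\notin S$, the conditional density is free of $x_j$, which proves part 1.

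For part 2, take $B\subset S$ with $j\in B$ and $|B|=\min(k,|S|)$. Then $|I|\le s-k\le K$. Take $A\in\mathcal A$ whose first rows are $\Lambda_I$. A change of variables gives
$$
\mathbb E\Delta=|\det A|^{-1}Q_IV_Iu,\qquad u=(1-M_j)\Pi_\eta V_Bh,
$$
with $x_I$ evaluated at the first $|I|$ coordinates of $v$.

The function $u$ has flat tails in each $x_l$, $l\in I$, and operators acting on other coordinates preserve this property. Applying Lemma B.2 to one coordinate at a time, with Fubini's theorem, gives
$$
\|V_I^2u\|_{L^2(\mathcal Y\times J^S)}\le C\eta^{-\beta|I|}\|\mathbb E\Delta\|.
$$
Each of $\Pi_\eta$ and $V_l$ is bounded in supremum norm and changes $h$ by at most $C\eta^\alpha$. Telescoping shows that $V_I^2u=(1-M_j)\Pi_\eta V_BV_I^2h$ is uniformly within $C\eta^\alpha$ of $(1-M_j)h$. This proves (2.2).

For part 3, take $k=1$ and $B=\{j\}$. If $\delta_j=0$, the conditional density above is free of $x_j$. Conversely, $X_j\perp Y\mid F$ gives $\mathbb E\Delta=0$ for every $\eta$. Letting $\eta\to0$ in (2.2) yields $\delta_j=0$. $\square$

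**Proof of Theorem 2.2.** We first use the true factors. The function $\Delta$ vanishes unless $|X_B|+|F|\le C$, and on that set the reciprocal of its denominator is bounded. Hence $\|\Delta\|^2\le C\eta^{-d}$.

For a fixed $u$, the inner product $\langle\Delta,u\rangle$ equals $\tilde u(Y,X_B,AF)$ divided by that denominator. Here $\tilde u$ is obtained from $u$ by operators uniformly bounded on $L^2$. Since $f\le L$, we get $\mathbb E\langle\Delta,u\rangle^2\le C\|u\|^2$, and therefore $\mathbb E\langle\Delta_1,\Delta_2\rangle^2\le C\eta^{-d}$.

Write $\rho=\rho_j(B,A,\eta)$. By the variance formula for U-statistics, the standard deviation $\sigma$ of a block average satisfies
$$
2\sigma\le C\left(\sqrt{\rho/n_0}+\eta^{-d/2}/n_0\right)\le\rho/2+C\eta^{-d/2}/n_0. \tag{A.1}
$$
By Chebyshev's and Hoeffding's inequalities, the median is within $2\sigma$ of $\rho$ except with probability $p^{-s-2}$. There are at most $n^Cp^k\le p^{s+1}$ statistics, so with probability at least $1-1/p$ this holds for all of them.

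Next, $\mathbb E|\hat F_i-F_i|^2\le C/p$. Thus $\max_i|\hat F_i-F_i|\le p^{-1/4}$ except with probability $Cn/\sqrt p$. By Assumption 1(3), $\Delta$ is Hölder continuous in $F$ with constant $n^C$, uniformly in its other arguments. Using $\hat F$ therefore changes each statistic by at most $n^Cp^{-c}\le1/n$ when $b$ is large. With probability at least $1-C/n$, all statistics satisfy
$$
|\hat\rho-\rho|\le\rho/2+C\eta^{-d/2}/n_0. \tag{A.2}
$$

On this event, every $j\notin S$ has score at most $C/n_0$. If $j\in S\setminus\hat T$, then $\hat T$ contains a covariate outside $S$, so the score of $j$ is also at most $C/n_0$. By (A.2), $\rho_j(B,A,\eta)\le C\eta^{-d/2}/n_0$ for every $A$ in the net. The bound extends to all of $\mathcal A$, because $\Delta$ is Lipschitz in $A$ with constant $C\eta^{-d/2-1}\le Cn^{d+2}$. Now (2.2) gives
$$
\delta_j^2\le C\eta^{2\alpha}+C\eta^{-2\beta(s-k)-d/2}/n_0 .
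$$
The choice $\eta\asymp n_0^{-a_k/(2\alpha)}$ lies in the search range and yields $\delta_j^2\le Cn_0^{-a_k}$.

Finally, $\bar h=\prod_{j\in S\setminus\hat T}M_jh$ depends only on $(y,x_{\hat T})$. The $M_j$ are commuting orthogonal projections, so Lemma B.1(3) gives
$$
\ell(\hat T)\le\|h-\bar h\|_0^2\le C\sum_{j\in S\setminus\hat T}\delta_j^2\le Cn_0^{-a_k}. \tag{A.3}
$$
Since $n_0\asymp n/\log p$, the theorem follows. $\square$

**Proof of Theorem 2.3.** For the upper bound, submit the kernels $\langle\Delta_1,\Delta_2\rangle$ as queries, symmetrized over $r$ arguments. There are at most $n^Cp^k\le p^\gamma$ of them. By (A.1), admissible answers satisfy (A.2) with $n_0=n$, and (A.3) follows as before.

Both lower bounds use a family of densities $1+g$, with $g=g_{S,\varepsilon}$, that satisfies the conditions of Lemma B.4. Fix the procedure's random seed and answer each query with its $P_0$-mean. This determines a list of queries and an output $T_0$.

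Under $1+g$, answer with the $P_0$-mean when it is admissible, and with the true mean otherwise. Draw $(S,\varepsilon)$ uniformly. By Lemma B.4, with probability $1-o(1)$ the output is $T_0$ and $S\cap T_0=\emptyset$. Since $\mathbb E_0[g|F,Y,X_{S^c}]=\mathbb E_0[g|F,Y]$, on this event
$$
\ell(T_0)\ge\|g\|_0^2-\|\mathbb E_0[g|F,Y]\|_0^2. \tag{A.4}
$$
Averaging over the seed shows that it suffices to bound (A.4) below. Fix a nonzero function $e(y)$ with $\int e\,dy=0$ and $|e|\le1$, smooth if $\mathcal Y=[0,1]$.

*Part 1.* Let $\vartheta$ be as in Lemma B.3, and let $1/\eta$ be an integer. For $a\in\{0,\dots,1/\eta-1\}^d$ and a continuous response, put
$$
g_{S,a}(y,x)=c\,\eta^\alpha\,\vartheta(y/\eta-a_0)\prod_{j\in S}\vartheta(x_j/\eta-a_j).
$$
For a finite response, replace the factor in $y$ by $e(y)$. These $N=\eta^{-d}$ functions have disjoint supports. For small $c$, every signed sum $g$ satisfies $|g|\le1/2$ and $1+g\in\mathcal F$.

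Let $u=\sum_az_ag_{S,a}$, and take $I\subset S$ with $|I|\le K$ and $B=S\setminus I$. Then $\mathbb E_0[u|F,Y,X_B]=(Q_Iu)(Y,X_B,\Lambda_IF)$. Lemma B.1(1), followed by Lemma B.3 in each coordinate of $I$, gives
$$
\|\mathbb E_0[u|F,Y,X_B]\|_0^2\le C\eta^{2\alpha+2\beta|I|+d}|z|^2. \tag{A.5}
$$
Take $|I|=s-k$, and use Jensen's inequality for smaller $B$. Then (B.1) holds with $\nu=C\eta^{2\alpha+2\beta(s-k)+d}$. The requirement $n\nu\sqrt N\log p\le c_1$ is met by some $\eta\asymp(n\log p)^{-a_k/(2\alpha)}$.

By Lemma B.1(2), $\|g\|_0^2\ge c\eta^{2\alpha}$. By (A.5) with $|I|=1$ and Jensen's inequality, the last term of (A.4) is at most $C\eta^{2\alpha+2\beta}$. Hence $\ell(T_0)\ge c\eta^{2\alpha}$ for large $n$, as required.

*Part 2.* For each $B\subset S$ of size $s-K-1$, the set $S\setminus B$ has $K+1$ elements. There is therefore a unit vector $w_B\in\mathbb R^S$, supported on $S\setminus B$, with $\Lambda_S'w_B=0$. Fix a nonzero $\chi\in C_c^\infty((-1,1)^s)$. With hats denoting Fourier transforms, define
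$$
G(x)=\chi(x)\prod_Bw_B'x,\qquad \hat u(t)=\hat G(t)\Big/\prod_{j\in S}\varphi_j(t_j).
$$
Then $u$ is real and $Q_Su=G$. By Assumption 1(4), $u$ and its derivatives of each order are bounded uniformly in $S$. If each $1/\varphi_j$ is a polynomial, $u$ is a differential operator applied to $G$. It is then supported in $(-1,1)^s$ and has flat tails.

Take $N=1$ and $g=\pm c\,e(y)u(x_S)$, with $c$ small. For $B$ as above and $I=S\setminus B$, the function $Q_Iu$ is obtained from $G$ by a Fourier multiplier in $x_B$ alone. The factor $w_B'x$ depends only on $x_I$ and vanishes at $x_I=\Lambda_IF$. Thus $\mathbb E_0[g|F,Y,X_B]=0$. Since $k\le s-K-1$, condition (B.1) holds with $\nu=0$, and the right side of (A.4) equals $\|g\|_0^2$.

It remains to bound this norm uniformly in $S$. By compactness of the set of unit vectors, $\sup|G|\ge c$. Now $G(x)=\mathbb Eu(x+U_S)$, the function $u$ is bounded, and the errors have bounded variances. Hence $|u|\ge c/2$ somewhere in a fixed bounded set. As $u$ is uniformly Lipschitz, Lemma B.1(2) gives $\|g\|_0^2\ge c$. $\square$

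**Proof of Corollary 2.4.** The union of the classes $\mathcal U_T$ over $|T|=s$ is uniformly bounded and has log-cardinality at most $C(\eta^{-d}\log n+\log p)$. For each member $u$, the variable
$$
\int\{u(y,X)^2-f(y|X)^2\}dy-2\{u(Y,X)-f(Y|X)\}
$$
is bounded, has mean $\|u-f\|_0^2$, and has second moment at most $C\|u-f\|_0^2$. Bernstein's inequality and a union bound give, with probability at least $1-1/n$,
$$
\|\hat f-f\|_0^2\le3\min_{u\in\mathcal U_{\hat T}}\|u-f\|_0^2+C(\eta^{-d}\log n+\log p)/n .
$$
The function $\bar h$ in (A.3) is $\alpha$-Hölder with flat tails. By Taylor expansion, it is uniformly within $C(\eta^\alpha+1/n)$ of a member of $\mathcal U_{\hat T}$. Combining this with (A.3) proves the upper bound.

For the lower bounds, use the families in the proof of Theorem 2.3. With probability $1-o(1)$, the output is a function $f_0$ that does not depend on $(S,\varepsilon)$. We have
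$$\|f_0-1-g\|_0^2+\|f_0-1+g\|_0^2\ge2\|g\|_0^2,$$
and $g$ and $-g$ are equally likely. The squared error is therefore at least $\|g\|_0^2$ with probability at least $1/2-o(1)$. $\square$

**Proof of Theorem 3.1.** By overlap and truncation, the $L^2$ errors of $\hat m$ and $\hat\mu_t$ are at most $C\|\hat f-f\|_0$. Condition on the training half. The difference between the estimated and true scores then has mean
$$
\mathbb E\left[(\hat m-m)\left\{\frac{\hat\mu_1-\mu_1}{\hat m}+\frac{\hat\mu_0-\mu_0}{1-\hat m}\right\}\right].
$$
Both the absolute value of this mean and the variance of the difference are at most $C\|\hat f-f\|_0^2$. The condition on $\alpha$ says that $a_k>1/2$ and $2\alpha/(2\alpha+s)>1/2$. For large $b$, Corollary 2.4 gives $\|\hat f-f\|_0^2=o_P(n^{-1/2})$ uniformly. Chebyshev's inequality proves part 1.

For part 2, use the families in the proof of Theorem 2.3 with $e(D,Y)=D-Y$, and write $g=e\,\tilde g(x)$. Then
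$$m=\frac{2+\tilde g}{4},\qquad \mu_1=\frac1{2+\tilde g},\qquad \mu_0=\frac{1-\tilde g}{2-\tilde g}.$$
Overlap holds, and
$$
\psi=\mathbb E\frac{\tilde g^2}{4-\tilde g^2}\ge\frac{\|g\|_0^2}{4}.
$$
The law $P_0$ also belongs to the class and has $\psi=0$. With probability $1-o(1)$, the procedure returns the same number under both laws. The triangle inequality and the lower bounds on $\|g\|_0^2$ complete the proof. $\square$

## Appendix B: Technical Lemmas

Lemma B.1 compares the covariate law with Lebesgue measure. Lemma B.2 shows that deconvolution is stable from a bounded window. Lemmas B.3 and B.4 supply the lower bounds.

**Lemma B.1.** *Let $S$ be regular with $|S|\le s$.*

1. *For disjoint $B,I\subset S$ with $|I|\le K$, the vector $(X_B,\Lambda_IF)$ has density at most $C$.*
2. *The density of $X_S$ is bounded away from zero on each bounded set.*
3. *If $u$ has flat tails, then $\mathbb Eu(X_S)^2\le C\int_{J^S}u^2$.*

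**Lemma B.2.** *There are constants $R$ and $C$ such that, for every $l$, every $\eta\le1$ and every bounded $u:\mathbb R\to\mathbb R$ with flat tails,*
$$
\|V_l^2u\|_{L^2(J)}\le C\eta^{-\beta}\|Q_lV_lu\|_{L^2[-R,R]} .
$$

**Lemma B.3.** *Let $\vartheta$ be the derivative of order $\lceil\beta\rceil$ of a nonzero $\omega\in C_c^\infty(0,1)$. Every finite sum $u=\sum_{a\in\mathbb Z}z_a\vartheta(\cdot/\eta-a)$ satisfies $\|Q_lu\|_{L^2(\mathbb R)}\le C\eta^\beta\|u\|_{L^2(\mathbb R)}$.*

**Lemma B.4.** *Let $k=\min(s,\lfloor\gamma\rfloor)$. For each regular $S$ of size $s$, let $g_{S,1},\dots,g_{S,N}$ be functions of $(y,x_S)$ that integrate to zero in $y$. Suppose that $g_{S,\varepsilon}=\sum_a\varepsilon_ag_{S,a}$ is bounded by $1/2$ for all $\varepsilon\in\{-1,1\}^N$, and that*
$$
\Big\|\mathbb E_0\Big[\sum_az_ag_{S,a}\,\Big|\,F,Y,X_B\Big]\Big\|_0^2\le\nu|z|^2\qquad(z\in\mathbb R^N,\ B\subset S,\ |B|\le k). \tag{B.1}
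$$
*There is $c_1>0$ such that the following holds if $n\nu\sqrt N\log p\le c_1$. Fix any list of at most $p^\gamma$ queries and draw $(S,\varepsilon)$ uniformly. With probability $1-o(1)$, uniformly in the list, all their $P_0$-means are admissible answers under the density $1+g_{S,\varepsilon}$.*

**Proof of Lemma B.1.** Regularity and the tail bound on $\pi$ give $\Lambda_IF$ a bounded density. If $\beta>1$, Fourier inversion bounds each $q_j$, so $X_B$ has a bounded conditional density given $F$. If $K\ge s$, then $\Lambda_{B\cup I}F$ has a bounded density, and adding independent errors preserves the bound. This proves part 1.

For part 2, integrate $\pi(t)\prod_{j\in S}q_j(x_j-\lambda_j't)$ over $|t|\le1$.

For part 3, split $\mathbb R^S$ according to whether each coordinate is below $-1$, above $1$, or between them. On each piece, $u$ depends only on the coordinates of the third kind, whose joint density is bounded by part 1. In every other coordinate, the piece meets $J$ in an interval of length one. $\square$

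**Proof of Lemma B.2.** Put $g=V_lu$ and $G=Q_lg$. The function $g$ is smooth and $g'$ is supported in $J$. Let $\tau=\|g'\|_{H^{-\beta-1}}$. We first show that
$$
\tau\le C\|G\|_{L^2[-R,R]}. \tag{B.2}
$$
The Fourier transform of $G'$ is $\varphi_l\widehat{g'}$, so $\|G'\|_{H^{-1}}\ge c\tau$. Differentiating this transform gives
$$
\|xG'\|_{H^{-1}}\le C\big(\|g'\|_{H^{-\beta-1}}+\|xg'\|_{H^{-\beta-1}}\big)\le C\tau .
$$
The last step holds because $x$ agrees on $J$ with a fixed function in $C_c^\infty$, and multiplication by such a function is bounded on each Sobolev space.

Let $\chi$ be smooth, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Put $\chi_R=\chi(\cdot/R)$. The function $(1-\chi_R)/x$ and its derivative are $O(1/R)$. Multiplication by it therefore has norm $O(1/R)$ on $H^1$, and by duality on $H^{-1}$. Thus $\|(1-\chi_R)G'\|_{H^{-1}}\le C\tau/R$. For a large fixed $R$, it follows that $\tau\le C\|\chi_RG'\|_{H^{-1}}$. Integration by parts now gives (B.2).

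Fix $\theta\in C_c^\infty(-1,1)$ with integral one and primitive $\Theta$. Then
$$
\int(G-g)\theta=\int g'(x)\,\mathbb E[\Theta(x)-\Theta(x-U_l)]\,dx .
$$
The expectation has bounded derivatives of each order, and $g'$ is supported in $J$. The right side is therefore at most $C\tau$ in absolute value. Hence $|\int g\theta|\le C\|G\|_{L^2[-R,R]}$.

Any $v\in C_c^\infty(-3,3)$ can be written as $(\int v)\theta+w'$, with $w\in C_c^\infty(-3,3)$ and $\|w\|_{H^{\beta+1}}\le C\|v\|_{H^\beta}$. Since $|\int gw'|\le\tau\|w\|_{H^{\beta+1}}$, we obtain
$$
\Big|\int gv\Big|\le C\|v\|_{H^\beta}\|G\|_{L^2[-R,R]} .
$$
Apply this to $v=\kappa_\eta(-\,\cdot)*z$ with $z\in L^2(J)$, for which $\|v\|_{H^\beta}\le C\eta^{-\beta}\|z\|_{L^2}$. Taking the supremum over unit $z$ proves the lemma. $\square$

**Proof of Lemma B.3.** Put $i=\lceil\beta\rceil$ and $v=\sum_az_a\omega(\cdot/\eta-a)$. Then $u=\eta^iv^{(i)}$, and disjointness of the supports gives $\|v\|_{L^2}\le C\|u\|_{L^2}$. Hence $\|u\|_{H^{-i}}\le C\eta^i\|u\|_{L^2}$. Hölder's inequality in the Fourier domain gives $\|u\|_{H^{-\beta}}\le C\eta^\beta\|u\|_{L^2}$. Finally, $\|Q_lu\|_{L^2}\le C\|u\|_{H^{-\beta}}$ by Assumption 1(4). $\square$

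**Proof of Lemma B.4.** Fix one query $\xi$. Write $g=g_{S,\varepsilon}$ and $dP=(1+g)dP_0$. Let
$$\xi=\sum_{I\subset\{1,\dots,r\}}\xi_{|I|}(Z_I)$$
be the Hoeffding decomposition under $P_0$, where $Z=(F,X,Y)$. Each $\xi_l$ is symmetric and has mean zero in each argument. Let $\xi_l[g^i]$ be the result of integrating $i$ of its arguments against $g\,dP_0$. For a small constant $c_2$ depending only on $r$, consider the event
$$
\|\xi_l[g^i]\|_0\le c_2\,n^{-i/2}\|\xi_l\|_0\qquad(1\le i\le l\le r). \tag{B.3}
$$

*Step 1: On this event, the $P_0$-mean is admissible.* Let $\tau=\max_{l\ge1}n^{-l/2}\|\xi_l\|_0$, attained at $l=t$. Then
$$
|\mathbb E_P\xi-\mathbb E_0\xi|=\Big|\sum_{l=1}^r\binom rl\xi_l[g^l]\Big|\le2^rc_2\tau .
$$
The Hoeffding component of order $t$ under $P$ is
$$
\xi_t^P=(1-\mathbb E_P)^{\otimes t}w,\qquad w=\sum_{i=0}^{r-t}\binom{r-t}{i}\xi_{t+i}[g^i].
$$
The function $w$ has $P_0$-mean zero in each argument, and $(1-\mathbb E_0)(1-\mathbb E_P)=1-\mathbb E_0$. Hence $w=(1-\mathbb E_0)^{\otimes t}\xi_t^P$. Because $1+g\ge1/2$, this gives $\|w\|_0\le2^{r/2}\|\xi_t^P\|_{L^2(P^t)}$.

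Hoeffding's variance formula states that $\sigma(\xi)^2=\sum_{l=1}^r\binom rl^2\binom nl^{-1}\|\xi_l^P\|_{L^2(P^l)}^2$. Together with (B.3), it yields
$$
\sigma(\xi)\ge2^{-r/2}n^{-t/2}\|w\|_0\ge2^{-r/2}(1-2^rc_2)\tau .
$$
For small $c_2$, this is at least $2^rc_2\tau$.

*Step 2: Interactions of order above $k$.* Under $P_0$, the variables $(F,Y),U_1,\dots,U_p$ are independent. Thus $L^2(P_0)=\bigoplus_B\mathcal H_B$, where $\mathcal H_B$ consists of the functions of $(F,Y,U_B)$ with mean zero in each $U_j$, $j\in B$. The function $g$ has components only for $B\subset S$. Write $g=g^-+g^+$, where $g^-$ collects the components with $|B|\le k$. Both parts have norm at most one, and $g^+=0$ if $k=s$.

We use the orthogonality argument familiar from statistical query bounds for sparse functions (Joshi, Misiakiewicz and Srebro, 2024). Let $\xi_{l,B}$ be the projection of $\xi_l$ onto $\mathcal H_B$ in its first argument. By the Cauchy–Schwarz inequality,
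$$
\|\xi_l[g^+]\|_0^2\le\sum_{B\subset S,\ |B|>k}\|\xi_{l,B}\|_0^2 .
$$
Since $\Pr(B\subset S)\le2(s/p)^{|B|}$, the right side has expectation at most $Cp^{-k-1}\|\xi_l\|_0^2$. Except with probability $Cn^{r+1}p^{-k-1}$, we therefore have $\|\xi_l[g^+]\|_0\le n^{-(r+1)/2}\|\xi_l\|_0$ for all $l$. By symmetry of $\xi_l$, the terms of $\xi_l[(g^-+g^+)^i]$ that contain $g^+$ then have total norm $o(n^{-i/2})\|\xi_l\|_0$.

*Step 3: Interactions of order at most $k$.* Fix $S$. By (B.1), the map $z\mapsto\sum_az_ag_{S,a}^-$ has squared operator norm at most $2^s\nu$. Hence
$$
\xi_l[(g^-)^i]=\sum_{a_1,\dots,a_i}\varepsilon_{a_1}\cdots\varepsilon_{a_i}\,\Gamma_{a_1\dots a_i},\qquad \sum\|\Gamma_{a_1\dots a_i}\|_0^2\le(2^s\nu)^i\|\xi_l\|_0^2 .
$$
The matrix $\mathbb E[\varepsilon^{\otimes i}(\varepsilon^{\otimes i})']$ has entries in $\{0,1\}$. For a nonzero entry, every column index absent from the row indices must occur at least twice. The row sums, and hence the operator norm, are therefore at most $CN^{i/2}$. It follows that
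$$
\mathbb E_\varepsilon\|\xi_l[(g^-)^i]\|_0^2\le C(\nu\sqrt N)^i\|\xi_l\|_0^2 .
$$

Bonami's inequality states that, for $q\ge2$, a polynomial of degree at most $i$ in independent signs has $L^q$ norm at most $(q-1)^{i/2}$ times its $L^2$ norm (O'Donnell, 2014, Chapter 9). It extends to Hilbert-valued coefficients by Minkowski's inequality. Take $q=(\gamma+1)\log p$ and apply Markov's inequality. Except with probability $p^{-\gamma-1}$,
$$
\|\xi_l[(g^-)^i]\|_0\le C(\nu\sqrt N\log p)^{i/2}\|\xi_l\|_0\le C(c_1/n)^{i/2}\|\xi_l\|_0 .
$$

For small $c_1$, Steps 2 and 3 establish (B.3). A union bound over the $p^\gamma$ queries leaves a failure probability of at most
$$C/p+Cn^{r+1}p^{\gamma-k-1}\mathbf 1(k<s).$$
If $k<s$, then $\gamma<k+1$, so this tends to zero when $b$ is large. $\square$
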